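# HOW MUCH SURROGATE DUALITY CAN IMPROVE ON LAGRANGIAN DUALITY IN 0–1 PROGRAMS WITH PERTURBED COSTS

Claude

*Autonomous unpublished manuscript*

Surrogate duals were proposed as a source of stronger bounds for branch-and-bound. This paper measures their advantage in 0–1 programs whose constraints are arbitrary and fixed, and whose $n$ costs are independent random variables in $[-1,1]$ with densities at most $\phi$. Suppose all linear constraints are dualized. With high probability, under every rule for branching on variables, replacing lagrangian by surrogate bounds shrinks the tree by a factor of at most $\exp O(\sqrt{n(\phi+\log n)})$. For $\log n\le\phi\le n$ the exponent is best possible up to a constant. For fixed $\phi$, the gap between the two duals is with high probability $\exp(-H+o(n))$, where $H$, assumed to be at least 1, is the entropy of the linear programming optimum. A subexponential limit on the saving is also proved for relaxations which retain a constraint set whose convex hull has short edges.

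*Key words:* Integer Programming, Surrogate Duality, Lagrangian Duality, Branch-and-Bound, Smoothed Analysis, Subset Sums.

## 1. Introduction

Consider the 0–1 program

$$(P)\qquad \text{minimize}\quad cx,\qquad \text{subject to}\quad Ax\le b,\quad x\in S,$$

where $A$ is an $m\times n$ matrix, $n\ge2$, and $S\subseteq\{0,1\}^n$. Until Section 5 we take $S=\{0,1\}^n$. Nothing is assumed about $m$, $A$ or $b$. Multipliers $v,u\ge0$ give the surrogate and lagrangian relaxations

$$(P^v)\qquad \text{minimize}\quad cx,\qquad\text{subject to}\quad v(Ax-b)\le0,\quad x\in S,$$

$$(P_u)\qquad \text{minimize}\quad cx+u(Ax-b),\qquad\text{subject to}\quad x\in S.$$

Write $\nu(\cdot)$ for the optimal value of a problem, with value $+\infty$ for an infeasible minimization. The two duals are

$$(D_S)\quad \sup_{v\ge0}\nu(P^v),\qquad\qquad (D_L)\quad\sup_{u\ge0}\nu(P_u).$$

They satisfy $\nu(D_L)\le\nu(D_S)\le\nu(P)$ [11, 12]. With $[S]$ denoting the convex hull of $S$, we also have $\nu(D_L)=\min\{cx: Ax\le b,\ x\in[S]\}$ [10].

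Karwan and Rardin [16] raised the question of whether $(D_S)$ improves enough on $(D_L)$ to be valuable in branch-and-bound. They directed attention to the gap between the two duals and showed that it vanishes only under a restrictive complementarity condition. All their test problems had such a gap. However, the mean share of the lagrangian duality gap which it closed fell from over 50% at $n=10$ to about 6% at $n=30$. Later work treated the complexity of $(D_S)$ [2, 7], its use within branch-and-bound [21], and nonlinear extensions [19]. Recent experiments again find the bound strong mainly on small problems [8]. Crama and Mazzola [4] proved for multidimensional knapsack problems that the improvement is at most the largest cost coefficient.

Such an estimate does not settle the question, because a small improvement in a bound can remove a very large tree. On one-row problems of the kind given by Jeroslow [14], the surrogate dual is exact while lagrangian bounds need $2^{\Omega(n)}$ nodes. Those problems rely on ties among the costs. We exclude ties by the perturbation model of Beier and Vöcking [1], and leave the constraints arbitrary.

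**Definition.** Let $1\le\phi\le n$. The cost vector is *$\phi$-perturbed* if its components are independent, lie in $[-1,1]$, and have densities at most $\phi$.

For example, each $c_j$ may be uniform on its own subinterval of length $1/\phi$. The data $A,b,S$ are fixed before $c$ is drawn. "With high probability" means with probability tending to 1 as $n\to\infty$, uniformly in these data.

Our main result is that, in this model, surrogate bounds save a factor of at most $\exp O(\sqrt{n(\phi+\log n)})$ in the size of a tree that branches on variables. With high probability this holds for all branching rules at once, including those which inspect $c$. A saving of $\exp\Omega(\sqrt{\phi n})$ does occur for $\phi\ge2$. Our second result expresses the gap between the duals, for fixed $\phi$, in terms of the entropy of the linear programming solution.

The closest probabilistic work is that of Dey, Dubey and Molinaro [6] and of Borst et al. [3]. They bound trees based on linear programming when $A$ is itself random, and their bounds grow exponentially with $m$. We compare two bounding methods on one arbitrary constraint system, for which both trees may be exponentially large. The main difficulty is that the nodes and their surrogate multipliers are chosen after $c$ is known.

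Section 2 develops an estimate on subset sums strong enough to allow for these choices. Section 3 applies it to branch-and-bound, and Section 4 to the gap between the duals. Section 5 treats more general sets $S$. Logarithms are natural throughout.

## 2. Subset sums of perturbed costs

For $F\subseteq\{1,\dots,n\}$, let $\Sigma(F)$ be the set of subset sums of the numbers $|c_j|$, $j\in F$. For a set $U$ of reals, $|U|$ is its Lebesgue measure.

**Definition.** The set $F$ is *$\delta$-dense* if $\Sigma(F)+[0,\delta]$ contains a closed interval of length 3. Otherwise it is *$\delta$-sparse*. The number of $\delta$-sparse sets is $\Theta(\delta)$.

Lueker [17] showed that subset sums of random numbers are exponentially dense by following the measure of the set they approximate (see also [5]). We use the same process, but need a failure probability small enough to be summed over all $F$. We obtain it from the growth of sumsets, in the manner of Erdős and Heilbronn [9]. The tool is the Raikov–Macbeath inequality [18]: nonempty closed subsets $X,Y$ of a circle of length $t$ satisfy $|X+Y|\ge\min\{t,|X|+|Y|\}$.

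Let $I=[0,4]$.

**Lemma 2.1.** *Let $U\subseteq I$ be measurable, and put $\rho=\min\{|U|,4-|U|\}$. Let $h(t)$ be the measure of the set of $x\in[0,4-t]$ for which exactly one of $x,x+t$ is in $U$. If $0<\epsilon\le\rho/96$, then*

$$|\{t\in[0,1]:h(t)\le\epsilon\}|\le384\,\epsilon .$$

**Proof.** Complementing $U$ does not change $h$, so assume $|U|=\rho\le2$. The function $h$ is continuous and subadditive on $[0,4]$. Let $Z(\epsilon)$ be the closed set in the statement.

First consider $Z(\rho/6)$. If it were all of $[0,1]$, subadditivity would give $\int_0^4h\le10\rho/6$. But $\int_0^4h=\rho(4-\rho)\ge2\rho$. Moreover $h(t)\ge\rho-2|U\cap(U-t)|$ for $t\le1$, and $\int_0^\infty|U\cap(U-t)|\,dt=\rho^2/2$. Hence

$$|Z(\rho/6)|<1\quad\text{and}\quad|Z(\rho/6)|\le2\rho.\tag{1}$$

Now suppose $\mu=|Z(\epsilon)|>0$, and let $t_0=\max Z(\epsilon)\ge\mu$. Let $s\in[0,t_0)$ be congruent modulo $t_0$ to a sum of $i$ elements of $Z(\epsilon)$. Add these elements in turn, subtracting $t_0$ whenever the total reaches $t_0$. This gives a walk $\pi_0,\pi_1,\dots$ from $0$ to $s$ within $[0,2]$. It has at most $2i$ steps, each with length in $Z(\epsilon)$.

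For $x\in[0,2]$ the points $x+\pi_l$ join $x$ and $x+s$ within $I$. For $x\in[2,4-s]$ the points $x+s-\pi_l$ do so. Any one step of either walk changes membership in $U$ for a set of $x$ of measure at most $\epsilon$. Thus $h(s)\le4i\epsilon$. By the Raikov–Macbeath inequality, the set of such $s$ has measure at least $\min\{t_0,i\mu\}$.

We deduce that for every positive integer $j$,

$$|Z(16j\epsilon)|\ge\min\{1,j\mu\}.\tag{2}$$

If $j\mu\le t_0$, take $i=j$. Otherwise $i=\lceil t_0/\mu\rceil$ and continuity give $h\le8t_0\epsilon/\mu$ on $[0,t_0]$. Subadditivity with $\lceil j\mu/t_0\rceil\le2j\mu/t_0$ terms then gives $h\le16j\epsilon$ on $[0,\min\{1,j\mu\}]$.

Finally take $j=\lfloor\rho/(96\epsilon)\rfloor\ge\rho/(192\epsilon)$. By (1) and (2), $j\mu\le2\rho$, so $\mu\le384\epsilon$. ∎

From here on $K=1536$.

**Lemma 2.2.** *Let $c$ be $\phi$-perturbed and $0<\eta\le1/2$. Fix a set $F$ of $k$ indices and a measurable $U_0\subseteq I$ with $|U_0|\ge\eta$. For every $\beta>0$, except with probability at most*

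$$e^{4\beta}\sum_{i\le K\log(1/\eta)}\binom ki\left(\frac{K\phi}{\beta}\right)^{k-i},\tag{3}$$

*some translate of $U_0+\Sigma(F)$ contains a subset of $I$ of measure at least $4-\eta$.*

**Proof.** Let $t_1,\dots,t_k$ be the numbers $|c_j|$, $j\in F$. Their densities are at most $2\phi$. Define

$$U_i=U_{i-1}\cup\big((U_{i-1}\pm t_i)\cap I\big),$$

choosing the sign which gives the larger measure. Then $U_k$ lies in a translate of $U_0+\Sigma(F)$. Let $h$ and $\rho$ refer to $U_{i-1}$. The gains for the two signs add up to $h(t_i)$, so $\xi_i=|U_i|-|U_{i-1}|\ge h(t_i)/2$.

Call step $i$ *small* if $\rho>0$ and $\xi_i\le\rho/192$. Condition on the earlier steps. For any $\epsilon>0$, Lemma 2.1 applied with $\min\{2\epsilon,\rho/96\}$ bounds by $K\phi\epsilon$ the probability that the step is small and $\xi_i\le\epsilon$. Therefore

$$\mathrm E\big[e^{-\beta\xi_i}\mathbf 1_{\text{small}}\mid t_1,\dots,t_{i-1}\big]\le\int_0^\infty\beta e^{-\beta\epsilon}K\phi\epsilon\,d\epsilon=K\phi/\beta .$$

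Since $\sum\xi_i\le4$, any $l$ specified steps are all small with probability at most $e^{4\beta}(K\phi/\beta)^{l}$.

If $|U_k|<4-\eta$, the nondecreasing ratio $|U_i|/(4-|U_i|)$ stays in $[\eta/4,4/\eta]$. Each step which is not small multiplies it by at least $1+1/192$. So there are at most $386\log(4/\eta)\le K\log(1/\eta)$ such steps. Summing over their positions gives (3). ∎

**Corollary 2.3.** *If $c$ is $\phi$-perturbed and $0<\delta\le1/2$, then*

$$\mathrm E\,\Theta(\delta)\le(n+1)^{K\log(4/\delta)}\exp\big(4\sqrt{K\phi n}\big).$$

**Proof.** Take $U_0=[0,\delta/2]$ and $\eta=\delta/4$. If $U\subseteq I$ has measure at least $4-\eta$, then $U+[0,\delta/2]\supseteq[1,4]$. Thus (3) bounds the probability that $F$ is $\delta$-sparse. The sum of (3) over all $F$ is at most $e^{4\beta}(n+1)^{K\log(4/\delta)}(1+K\phi/\beta)^n$. Put $\beta=\sqrt{K\phi n}/2$. ∎

## 3. Savings in branch-and-bound

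A *node* $N$ fixes some variables at 0 or 1 and leaves the others free. Let $S_N$ be the set of points of $S$ consistent with $N$. Let $\nu_L(N)$ and $\nu_S(N)$ be the two dual values with $S_N$ in place of $S$. A *branching rule* selects a free variable at each node which has one. It may depend on $A$, $b$ and $c$ in any way.

Given a rule and an incumbent value $z$, form the tree $T_L$ by starting at the root and splitting every node which has a free variable and satisfies $\nu_L(N)<z$. Form $T_S$ in the same way from $\nu_S$. It is a subtree of $T_L$. Write $|T|$ for the number of leaves of $T$. For $z=\nu(P)$ these are the trees needed to prove optimality.

If a leaf $N$ of $T_S$ is split in $T_L$, then

$$\nu_L(N)<z\le\nu_S(N).\tag{4}$$

Call a node of $T_L$ at or below $N$ *live* if its lagrangian bound is less than $z$. An *end* is a live node with no live child, and $\operatorname{end}(N)$ is the number of ends. Every split node at or below $N$ lies on the path from $N$ to an end. Thus

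$$T_L\text{ has at most }(n+1)\operatorname{end}(N)\text{ leaves below }N.\tag{5}$$

We first put the surrogate relaxation at $N$ into a convenient form. For a vector $r$ and an index set $F$, write $r(F)=\sum_{j\in F}r_j$.

**Lemma 3.1.** *Let $S=\{0,1\}^n$ and $c\in[-1,1]^n$, and suppose (4) holds. Then one can complement some of the free variables, calling the resulting vector of free variables $y$, and find a vector $r\ge0$, a number $g$, and a function $d(y)=d_0+ey$ such that $e_j=\pm c_j$, $z-\nu_L(N)\le g\le d_0\le1$, and the system*

$$ry\le d(y)<g\tag{6}$$

*has the following properties.*

(i) *It has no binary solution.*

(ii) *It is satisfied by every $x\in[S_N]$ with $Ax\le b$ and $cx<z$.*

(iii) *Every solution $y\ge0$ has $|ey|\le1$.*

**Proof.** The surrogate relaxations at $N$ take finitely many values, so some $v$ gives a value of at least $z$. Let

$$w=\min\{cx:v(Ax-b)\le0,\ x\in[S_N]\}\le\nu_L(N),$$

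and put $g=z-w$. Let $\lambda\ge0$ be an optimal multiplier of this linear program. The affine function

$$f(x)=cx-w+\lambda v(Ax-b)$$

is nonnegative on $[S_N]$ and vanishes at an optimal extreme point. That point is not binary, because $w<z$. It therefore lies in the interior of an edge of the cube, and $f$ vanishes on the whole edge.

One end $x^0$ of the edge satisfies the surrogate constraint, so $z\le cx^0\le w+1$. Since $f(x^0)=0$ and $cx^0>w$, we have $\lambda>0$. Put $y_j=|x_j-x_j^0|$ and $d(y)=cx-w$. Then $f(x)=ry$ for some $r\ge0$, and the surrogate constraint is equivalent to $ry\le d(y)$. This proves (i) and (ii). Part (iii) follows from $0\le d(y)<g\le d_0\le1$. ∎

The next lemma handles nodes at which the surrogate bound is appreciably better. Nodes are counted through their reduced costs, as in [6]. The new point is that (i) forces the relevant sets of variables to be sparse.

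**Lemma 3.2.** *In the setting of Lemma 3.1, suppose all $c_j\ne0$ and $z-\nu_L(N)>2\delta>0$. Then $\operatorname{end}(N)\le\Theta(\delta)^{30}$.*

**Proof.** Note that $\delta<g/2\le1/2$. Associate with each end the set $F$ of variables it fixes at $y_j=1$. The incidence vector of $F$ belongs to that end, so different ends have different sets. It suffices to show that $F$ is a union of 30 $\delta$-sparse sets.

By (ii) there is a solution $y$ of (6) in the unit cube which equals 1 on $F$. In particular $r(F)\le ry<g$. Fix $\sigma\in\{1,-1\}$, and let

$$F^\sigma=\{j\in F:\sigma e_j>0\},\qquad W=|e(F^\sigma)|.$$

We claim that a set $B\subseteq F^\sigma$ with $r(B)\le g/4$ and $|e(B)|\le W/4$ is $\delta$-sparse. Suppose instead that $\Sigma(B)+[0,\delta]\supseteq[t,t+3]$. Then $0\le t\le W/4-5/2$.

By (iii), the indices with $\sigma e_j<0$ satisfy $\sum|e_j|y_j\ge W-1$. On these indices consider the continuous knapsack problem with profits $|e_j|$, weights $r_j$ and capacity $g/4$. The point $y/4$ is feasible for it. Dropping the fractional variable from an optimal extreme point gives a set $R$ of such indices with

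$$r(R)\le g/4,\qquad|e(R)|\ge(W-1)/4-1\ge t+1 .$$

Put $\tau=g/2+\delta-d_0$ if $\sigma=1$, and $\tau=d_0-g/2$ if $\sigma=-1$. In both cases $|\tau|\le1$. The partial sums of $|e_j|$ over $R$ start at 0 and rise in steps of at most 1 to at least $t+1$. One of them, $q$, therefore has $q+\tau\in[t,t+3]$. So some $s\in\Sigma(B)$ has $s-q\in[\tau-\delta,\tau]$.

The subsets of $B$ and $R$ which give $s$ and $q$ define a binary vector $y'$ with

$$ry'\le g/2,\qquad d(y')=d_0+\sigma(s-q)\in[g/2,\,g/2+\delta].$$

This contradicts (i) and proves the claim.

If $F^\sigma$ is nonempty, give its elements the weights $r_j/g+|e_j|/W$, whose total is less than 2. Scan the elements, closing a group as soon as its weight exceeds $1/4$. At most seven groups are closed. The claim applies to each closed group without its last element, and to the final open group. Singletons and the empty set are also sparse. So $F^\sigma$ is a union of 15 sparse sets, and $F$ is a union of 30. ∎

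Nodes at which the two bounds nearly agree need another argument. We use an iterated form of the isolation argument in [1]. It is valid for any $S\subseteq\{0,1\}^n$.

**Lemma 3.3.** *Let $c$ be $\phi$-perturbed. Fix a node $N$, distinct free indices $j_1,\dots,j_k$, and binary values $\alpha_1,\dots,\alpha_k$. Let $N_i^\alpha$ be obtained from $N$ by fixing $x_{j_l}=\alpha_l$ for $l<i$ and $x_{j_i}=\alpha$. If all these nodes have finite lagrangian bounds, then the differences*

$$\Delta_i=\nu_L(N_i^1)-\nu_L(N_i^0),\qquad i=1,\dots,k,$$

*have joint density at most $\phi^k$.*

**Proof.** Finiteness does not depend on $c$. The costs of variables fixed alike in the two nodes cancel. Thus $\Delta_i$ equals $c_{j_i}$ plus a function of costs other than $c_{j_1},\dots,c_{j_i}$. Given the costs outside $\{j_1,\dots,j_k\}$, the map from $(c_{j_1},\dots,c_{j_k})$ to $(\Delta_1,\dots,\Delta_k)$ is triangular, and it preserves measure by Fubini's theorem. ∎

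**Theorem 3.4.** *There is an absolute constant $C$ with the following property. Let $S=\{0,1\}^n$, fix any $A$ and $b$, and let $c$ be $\phi$-perturbed. With probability at least $1-2e^{-\sqrt n}$, every branching rule and every $z$ satisfy*

$$|T_S|\le|T_L|\le\exp\Big(C\sqrt{n(\phi+\log n)}\Big)\,|T_S| .$$

**Proof.** Put

$$k=\big\lceil\sqrt{n\log n}\,\big\rceil,\qquad\epsilon=\frac{e^{-2n/k}}{4n\phi},\qquad\delta=\epsilon/2 .$$

There are at most $3^n(2n)^k$ choices of the data in Lemma 3.3. The probability that some choice has all $|\Delta_i|\le\epsilon$ is therefore at most

$$3^n(4n\phi\epsilon)^k=(3/e^2)^n\le e^{-\sqrt n}.$$

Since $\phi\le n$, we have $\log(4/\delta)=O(\sqrt{n/\log n})$. By Corollary 2.3 and Markov's inequality,

$$\log\Theta(\delta)=O\big(\sqrt{n\log n}+\sqrt{\phi n}\big)$$

except with probability $e^{-\sqrt n}$. Exclude these two events and the null event that some $c_j=0$. None of them refers to a rule or to $z$.

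Let $N$ be a leaf of $T_S$ satisfying (4). If $z-\nu_L(N)>\epsilon$, Lemma 3.2 gives $\operatorname{end}(N)\le\Theta(\delta)^{30}$.

Suppose $z-\nu_L(N)\le\epsilon$ and $\operatorname{end}(N)>2^k$. Then some path from $N$ passes through $k$ nodes which each have two live children. Let $j_1,\dots,j_k$ be their branching variables, and let $\alpha_1,\dots,\alpha_k$ be the values taken along the path. Each $N_i^\alpha$ is a restriction of $N$ and a relaxation of a live node. Its bound therefore lies in $[\nu_L(N),z)$. So all $|\Delta_i|\le\epsilon$, which has been excluded.

In both cases $\operatorname{end}(N)\le\max\{2^k,\Theta(\delta)^{30}\}$. The theorem follows from (5). ∎

Theorem 3.4 applies in particular to the rule which minimizes $|T_S|$. It therefore also compares the smallest surrogate tree with the smallest lagrangian tree. Suppose $\phi=o(n)$ and, with high probability, every lagrangian tree for some family of problems has at least $2^{\gamma n}$ leaves. Then, with high probability, every surrogate tree has at least $2^{\gamma n-o(n)}$ leaves. This is so even though $(D_S)$ is solved exactly at every node and no charge is made for solving it.

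A perturbed version of Jeroslow's example shows how much can be saved.

**Theorem 3.5.** *Let $S=\{0,1\}^n$ and $2\le\phi\le n$. Let the $c_j$ be independent and uniform on $[1-1/\phi,1]$, and let the only constraint be $\sum_jx_j\ge\lfloor n/2\rfloor+1/2$. Take $z=\nu(P)$. Then $|T_S|=1$, while with high probability every branching rule has $|T_L|\ge2^{\sqrt{\phi n}/5}$.*

**Proof.** With one constraint, $\nu(D_S)=\nu(P)$. Put $s=\lfloor n/2\rfloor$ and $k=\lfloor\sqrt{\phi n}/5\rfloor$. Let $J$ consist of the $2k+1$ variables whose costs have ranks $s-k+1,\dots,s+k+1$ in increasing order. The range of these costs has mean $2k/(\phi(n+1))$ and variance at most $2k/(\phi n)^2$. With probability at least $1-1/(2k)$ it is at most $\omega=4k/(\phi n)$.

Consider the face of the cube on which the variables cheaper than $J$ equal 1 and those dearer than $J$ equal 0. The optimum of $(P)$ lies on this face and uses $k+1$ variables of $J$. A node which meets the face and fixes at most $k$ variables of $J$ admits a fractional point of the face with $\sum_Jx_j=k+1/2$. The cost of this point, less $\nu(P)$, is at most

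$$(k+\tfrac12)\omega-\tfrac12\min_jc_j\le\tfrac6{25}-\tfrac14<0 .$$

So every leaf which meets the face fixes at least $k+1$ variables of $J$. At least $2^{k+1}$ leaves are needed to cover the vertices of the face. ∎

For $\log n\le\phi\le n$, the logarithm of the largest saving is thus of order exactly $\sqrt{\phi n}$. For $2\le\phi<\log n$ the two theorems leave a factor of at most $O(\sqrt{\log n})$ in the exponent undetermined.

## 4. The size of the gap between the duals

We now ask how large $\nu(D_S)-\nu(D_L)$ is. The answer depends on how fractional the linear programming solution is, as measured by the entropy

$$H(x)=-\sum_j\big(x_j\log x_j+(1-x_j)\log(1-x_j)\big).$$

In this section $\phi$ is a constant and $n$ is sufficiently large. A probability is *negligible* if it is $o(e^{-an})$ for every constant $a$. We need a version of Section 2 which loses nothing in the leading exponent.

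**Lemma 4.1.** *Fix $\epsilon>0$. Let $c$ be $\phi$-perturbed, and let $e_j=\pm c_j$ with fixed signs. Fix a set $F$ of at least $\epsilon n$ indices and a nonempty set $X$ of binary vectors vanishing on $F$. For integers $i$, put $X_i=\{y\in X:i\le ey<i+1\}$. Except with negligible probability, uniformly in these data, whenever $|X_i|\ge|X|\exp(-n^{3/4})$ the set*

$$\{ey:y\in X_i\}+\Sigma(F)+[0,\,2/|X|\,]$$

*contains an interval of length 2.*

**Proof.** Put $\delta=1/|X|$, $q=\lceil n^{2/3}\rceil$ and $\delta'=\delta\exp(-q)$. Any $2^q$ binary points include $q+1$ affinely independent ones $y^0,\dots,y^q$. The vectors $y^l-y^0$ have a nonzero integer $q\times q$ minor, so the numbers $e(y^l-y^0)$ have joint density at most $\phi^q$. Hence the probability that some interval of length $\delta'$ contains $ey$ for $2^q$ points of $X$ is at most

$$|X|^{q+1}(2\phi\delta')^q\le2^n\big(2\phi\exp(-q)\big)^q .$$

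This is negligible. Exclude the event and condition on the costs outside $F$. There are at most $2n+1$ values of $i$ to consider. For each of them, the set $U_0=\{ey-i:y\in X_i\}+[0,\delta']$ lies in $I$, and

$$|U_0|\ge|X_i|\,\delta'\,2^{-q}\ge\eta,\qquad\text{where }\eta=\exp(-n^{3/4}-2q).$$

Take disjoint sets $F_1,F_2\subseteq F$ of size $k=\lfloor\epsilon n/2\rfloor$. Apply Lemma 2.2 to $F_1$ with $\beta=n$. The bound (3) is at most $\exp(4n)\,2^k(K\phi/n)^{k-O(n^{3/4})}$, which is negligible. We obtain $U\subseteq I$, contained in a translate of $U_0+\Sigma(F_1)$, with $|I\setminus U|\le1/n$.

Now reveal the costs in $F_2$. A point $s\in[1,4]$ lies outside $U+\Sigma(F_2)$ only if $s-|c_j|\in I\setminus U$ for every $j\in F_2$. This has probability at most $(2\phi/n)^k$. Since $\delta\ge2^{-n}$, Markov's inequality shows that such points have measure less than $\delta$, except with negligible probability. Then $U+\Sigma(F_2)+[0,\delta]\supseteq[2,4]$. As $\delta'+\delta\le2/|X|$, the lemma follows. ∎

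**Theorem 4.2.** *Fix $\phi\ge1$ and $\gamma>0$. Let $S=\{0,1\}^n$, fix $A,b$ such that $Q=\{x\in[0,1]^n:Ax\le b\}$ is nonempty, and let $c$ be $\phi$-perturbed. Let $\bar x$ minimize $cx$ over $Q$. With high probability both of the following hold.*

(i) $\nu(D_S)-\nu(D_L)\le\exp(-H(\bar x)+\gamma n)$.

(ii) *If $H(\bar x)\ge1$, then $\nu(D_S)-\nu(D_L)\ge n^{-15}\exp(-H(\bar x))$.*

**Proof.** (i) By uniform continuity of the one-variable entropy, there is $\theta\in(0,1]$, depending only on $\gamma$, such that $\|y-y'\|_1\le\theta n$ implies $|H(y)-H(y')|\le\gamma n/2$. Put

$$\alpha=\theta^2/(128\phi),\qquad\kappa=\theta/10,$$

and choose a constant $\epsilon\le\kappa^2\alpha^2/2$ with $1/\epsilon$ a positive integer.

Let $p\in[0,1]^n$ have components which are multiples of $\epsilon$, and let $\omega\in\{0,1,\dots,\epsilon^{-2}\}^n$. Let $\mu$ be the product distribution on $\{0,1\}^n$ with mean $p$. Define

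$$X(p,\omega)=\{y':\ \mu(y')>0,\ \ \omega y'\le\omega p+n,\ \ |\log\mu(y')+H(p)|\le n^{2/3}\}.$$

There are only $\exp O(n)$ choices of $p$, $\omega$, $F$ and signs. So with high probability the conclusion of Lemma 4.1 holds for all those to which the lemma applies. Also, with high probability at most $\theta n/2$ costs have $|c_j|<\theta/(8\phi)$. Assume both events, and suppose (i) fails.

Every $(P^v)$ is feasible because $Q$ is nonempty, so $\nu(D_S)$ is finite. Apply Lemma 3.1 at the root with $z=\nu(D_S)$, and let $y$ correspond to $\bar x$. Then $y$ solves (6), $H(y)=H(\bar x)$, and

$$\exp(-H(y)+\gamma n)<g\le1 .\tag{7}$$

We shall construct a binary solution of (6).

*Reserving variables.* By (7), $H(y)>\gamma n$, and so $\sum y_j>\theta n$. Hence $\sum|e_j|y_j\ge8\alpha n$. As $|ey|\le1$, the indices of each sign of $e_j$ contribute at least $3\alpha n$ to this sum. Those with $r_j>g/(\alpha n)$ contribute at most $\alpha n$, since $ry<g$. So do those with $|e_j|<\alpha$. Each sign thus has at least $\alpha n$ indices with $r_j\le g/(\alpha n)$ and $|e_j|\ge\alpha$.

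Let $R$ contain $\lfloor\kappa\alpha n\rfloor$ such indices of each sign. Let $F$ contain $\lceil\epsilon n\rceil$ further ones with $e_j>0$. Then $r(R\cup F)\le3\kappa g$.

*Rounding the other variables.* Put $p_j=\omega_j=0$ if $j\in R\cup F$ or $r_j>g/(\epsilon n)$. Otherwise let $p_j$ be $(1-5\kappa)y_j$ rounded down to a multiple of $\epsilon$, and let $\omega_j=\lceil r_jn/(\epsilon g)\rceil$. The indices with $r_j>g/(\epsilon n)$ have $\sum y_j\le\epsilon n$. It follows that $\|y-p\|_1\le\theta n$ and

$$\Big|ep+(1-5\kappa)\sum_{j\in R}e_jy_j\Big|\le3\epsilon n+2.\tag{8}$$

Every $y'\in X=X(p,\omega)$ satisfies

$$ry'\le(\epsilon g/n)(\omega p+n)\le rp+2\epsilon g\le(1-4\kappa)g .$$

Under $\mu$, the quantities $\omega y'$, $\log\mu(y')$ and $ey'$ have variance $O(n)$. By Chebyshev's inequality, the points of $X$ with $|ey'-ep|\le n^{2/3}$ have total mass at least $1/2$. There are therefore at least $\frac12\exp(H(p)-n^{2/3})$ of them, while $|X|\le\exp(H(p)+n^{2/3})$. So some $i$ with $|i-ep|\le n^{2/3}+1$ has $|X_i|\ge|X|\exp(-n^{3/4})$. Also $H(p)\ge H(y)-\gamma n/2$, and (7) gives $2/|X|\le\kappa g/2$.

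Lemma 4.1 now supplies a number $t$ with $|t-ep|\le2\epsilon n$ and

$$[t,t+2]\subseteq\{ey':y'\in X\}+\Sigma(F)+[0,\kappa g/2].\tag{9}$$

*Reaching the target.* Put $\tau=(1-\kappa/2)g-d_0\in[-1,0]$. Let $W^+$ and $W^-$ be the sums of $|e_j|$ over the positive and the negative indices in $R$. Both are at least $\alpha\lfloor\kappa\alpha n\rfloor$, so $5\kappa W^\pm\ge6\epsilon n$. By (8), every point of $[\tau-t-2,\tau-t]$ is within $6\epsilon n$ of $(1-5\kappa)\sum_Re_jy_j$. This interval therefore lies in $[-W^-,W^+]$.

The values $e(R')$, $R'\subseteq R$, run from $-W^-$ to $W^+$ with gaps of at most 1. Thus some $R'$ has $\tau-e(R')\in[t,t+2]$. By (9) there are $y'\in X$ and $F'\subseteq F$ with

$$ey'+e(F')+e(R')\in[\tau-\kappa g/2,\ \tau].$$

Let $y''$ be $y'$ with the variables in $F'\cup R'$ set to 1. Then $ry''\le(1-\kappa)g\le d(y'')<g$. This contradicts Lemma 3.1(i).

(ii) Write $w(c)=\min_{x\in Q}cx=\nu(D_L)$ and $\eta=n^{-2}$. Call $c$ *stable* if any two points of $Q$ with cost at most $w(c)+n^{-6}$ differ by at most $\eta$ in every component.

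Regard $w$ as a function $f$ of $c_j$ alone. It is concave with slopes in $[0,1]$. Thus, for $s=4n^{-4}$, the function $2f(t)-f(t+s)-f(t-s)$ is nonnegative and has integral at most $s^2$. If stability fails in component $j$, its value at $t=c_j$ is at least $s\eta-2n^{-6}=2n^{-6}$. By Markov's inequality and a sum over $j$, $c$ is unstable with probability at most $8\phi/n$.

Divide $[-1,1]^n$ into cubic cells of side $n^{-8}$. With probability at least $1-2/n$, every $c_j$ falls in an interval of probability at least $n^{-10}$. It suffices to treat a cell which has this property and contains a stable vector $c^0$. Conditioned on the cell, the costs are independent with densities at most $\phi n^{10}$.

Let $p$ minimize $c^0x$ over $Q$. For every $c$ in the cell, stability of $c^0$ gives

$$x\in Q,\quad cx\le w(c)+n^{-7}\quad\Longrightarrow\quad\|x-p\|_\infty\le\eta.\tag{10}$$

In particular $|H(\bar x)-H(p)|\le1/2$, so we may assume $H(p)\ge1/2$. Then some $j$ has $p_j\in[2\eta,1-2\eta]$, and $\bar x_j\in[\eta,1-\eta]$ throughout the cell. For a binary $x$, the slope of $cx-w(c)$ in $c_j$ is $x_j-\bar x_j$. It has constant sign and magnitude at least $\eta$. Consequently, for every $\xi>0$,

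$$\Pr\big(|cx-w(c)|\le\xi\ \big|\ \text{cell}\big)\le2\phi n^{12}\xi.\tag{11}$$

Let $p'$ be the point of $[\eta,1-\eta]^n$ nearest to $p$, and define

$$\psi(x)=-\sum_l\big(x_l\log p'_l+(1-x_l)\log(1-p'_l)\big).$$

This affine function is nonnegative on the cube. It is at most $H(p)+1$ when $\|x-p\|_\infty\le\eta$. The numbers $\exp(-\psi(x))$, $x\in S$, add up to 1. So the set $Z=\{x\in S:\psi(x)\le H(p)+2\}$ has at most $\exp(H(p)+2)$ members.

Put $\delta=n^{-14}\exp(-H(p))$, and suppose $\nu(D_S)\le w(c)+\delta$. The convex hull of $\{x\in S:cx\le w(c)+\delta\}$ must meet $Q$. Otherwise separation would give $v\ge0$ with $v(Ax-b)>0$ on this set, and then $\nu(P^v)>w(c)+\delta$. Thus there is a probability distribution on this set whose mean lies in $Q$.

By (10), the mean of $\psi$ under this distribution is at most $H(p)+1$. So $Z$ has mass at least $1/(H(p)+2)\ge1/n$. The nonnegative quantity $w(c)+\delta-cx$ has mean at most $\delta$. Hence some $x\in Z$ has $|cx-w(c)|\le n\delta$.

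The set $Z$ depends only on the cell. By (11), such an $x$ exists with conditional probability at most $2\phi n^{13}\delta|Z|=O(1/n)$. Otherwise the gap exceeds $\delta\ge n^{-15}\exp(-H(\bar x))$. ∎

Part (ii) gives quantitative form to the expectation in [16] that the two duals will seldom be equal. Part (i) shows that the improvement is exponentially small when the entropy is proportional to $n$. In that case the two parts together determine the exponent. Although $(D_S)$ is NP-hard [7], this exponent can be read from one linear program. When $Q$ is the single point $(\frac12,\dots,\frac12)$, the gap is half the optimal difference in the number partitioning problem, whose exponential order was found in [15].

**Example 1.** Take the vertex cover problem on $n/3$ disjoint triangles, with independent costs uniform on $[3/4,1]$. Every component of $\bar x$ equals $1/2$, and $\nu(P)-\nu(D_L)\ge n/12$. By Theorem 4.2, with high probability the surrogate dual improves the bound by $2^{-n+o(n)}$.

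## 5. More general constraint sets

Many lagrangian relaxations retain some constraints in $S$. Let $S\subseteq\{0,1\}^n$ now be arbitrary, and suppose adjacent extreme points of $[S]$ differ in at most $\ell$ components. We may take $\ell=2$ for the bases of a matroid, which include multiple choice sets and the 1-trees of Held and Karp [13]. If $S$ is a product of blocks, we may take $\ell$ to be the largest block size. As before, $n$ is the number of 0–1 variables.

**Theorem 5.1.** *Fix $\gamma>0$. Let $S,A,b$ be fixed, let $c$ be $\phi$-perturbed, and suppose $\phi\ell=o(n)$. With high probability, $|T_L|\le2^{\gamma n}|T_S|$ for every branching rule and every $z$.*

**Proof.** Let $N$ be a leaf of $T_S$ satisfying (4). The polytope $[S_N]$ is a face of $[S]$. The minimum of $cx$ over $[S_N]$ subject to one surrogate constraint is at most $\nu_L(N)$, and is attained at a vertex or on an edge. In the latter case one end of the edge satisfies the constraint and costs at most $\ell$ more. Hence

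$$z\le\nu_S(N)\le\nu_L(N)+\ell .$$

We count ends by Pajor's induction for the Sauer–Shelah lemma [20]. Let $\mathcal F(M)$ be the family of sets $F$ of variables free at $M$ such that every assignment to $F$, added to $M$, leaves the lagrangian bound below $z$. For a live node this family contains the empty set. Suppose $M$ is split on $x_j$ into $M_0$ and $M_1$. Then $\mathcal F(M)$ contains $\mathcal F(M_0)\cup\mathcal F(M_1)$. It also contains $F\cup\{j\}$ for each $F$ in both families. So $|\mathcal F(M)|\ge|\mathcal F(M_0)|+|\mathcal F(M_1)|$, and $\operatorname{end}(N)\le|\mathcal F(N)|$.

Suppose $\mathcal F(N)$ contains a set of size $k$. Fix its variables in increasing order of index, always passing to the child with the larger bound. Both children have bounds at least that of their parent. In the notation of Lemma 3.3, step $i$ therefore raises the bound by at least $|\Delta_i|$. Thus $\sum|\Delta_i|\le\ell$.

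For a given node, set and assignment, Lemma 3.3 bounds the probability of this inequality by $(2\phi\ell)^k/k!$. The probability that it holds for some choice is at most $6^n(4e\phi\ell/k)^k$. For $k=\lceil\epsilon n\rceil$ and any constant $\epsilon>0$, this tends to 0. So with high probability every such $N$ has $\operatorname{end}(N)\le\sum_{i<k}\binom ni$. Taking $\epsilon$ small and using (5) completes the proof. ∎

The condition on edges cannot be dropped.

**Example 2.** Let $n$ be divisible by 4, and let $S$ consist of the binary vectors with at most $n/4$ or at least $3n/4$ ones. Dualize the single constraint $\sum x_j\ge n/2$, and take any costs in $[3/4,1]$. Then $\nu(D_S)=\nu(P)\ge9n/16$. A node fixing at most $n/4$ variables contains a point with $n/4$ ones and a point with $3n/4$ ones. Their midpoint satisfies the constraint and costs at most $n/2$. For $z=\nu(P)$ we therefore have $|T_S|=1$ and $|T_L|\ge2^{n/4}$.

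Thus, for fixed $\phi$ and branching on variables, a surrogate inequality can change the exponential growth rate of the tree only if $[S]$ has edges along which a positive fraction of the variables change.
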